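\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{\bf The price of double robustness\\ for causal effects based on the $L_1$ distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim, Kim and Kennedy measure a treatment effect by the $L_1$ distance between two counterfactual densities. They bound the error of their estimator by a nonparametric rate plus a product $\delta$ of nuisance errors. We determine how far such a bound can be improved when the densities are multimodal ($\beta=1$), log-concave ($\beta=2$), or H\"older of order $\beta\ge1$. With $\rho_n=(n\log n)^{-\beta/(2\beta+1)}$, the minimax risk given black-box nuisance estimates has exact order
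\[
\delta+\rho_n\big[\min\{\log n,\ \log(e+\rho_n/\delta)\}\big]^{-1/(2\beta+1)}.
\]
Without confounding, this gives the sharp rates $n^{-1/3}(\log n)^{-2/3}$ and $n^{-2/5}(\log n)^{-3/5}$ for the distance between two bounded monotone densities and between two log-concave densities. With confounding, the risk is not the oracle rate plus $\delta$: the oracle rate is attainable if and only if $\delta$ is smaller than it by a power of $n$. The rate $\rho_n$ conjectured by Kim, Kim and Kennedy is exactly the best leading term in a doubly robust bound. Dividing it by $t$ multiplies the nuisance term by $\exp\{\Theta(t^{2\beta+1})\}$.
\end{abstract}

\section{Introduction}

An average treatment effect can vanish while treatment changes the outcome distribution a great deal, for instance by splitting one mode into two. To quantify such changes, \citet{KKK} proposed the effect
\begin{equation}\label{eq:psi}
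\psi=\int|p_1(y)-p_0(y)|\,dy,
\end{equation}
where $p_a$ is the density of the potential outcome $Y^a$. For real outcomes and densities of smoothness $\beta$, their Corollary 4.1 gives an error bound whose main terms are
\begin{equation}\label{eq:dr}
n^{-\beta/(2\beta+1)}+(\text{propensity error})\times(\text{outcome model error}).
\end{equation}
Their Remark 4.1 conjectures that the limit for the first term is
\[
\rho_n=(n\log n)^{-\beta/(2\beta+1)}.
\]

Bounds of the form \eqref{eq:dr} are characteristic of doubly robust estimation. Usually the first term can be taken to be the risk of an oracle who sees the potential outcomes \citep[e.g.,][]{Kennedy}. Confounding then costs nothing once the product $\delta$ of the nuisance errors falls below the oracle risk. We show that this principle fails for $\psi$, whichever estimator is used.

For example, suppose $p_0$ and $p_1$ are bounded and unimodal on $[0,1]$. We prove that the oracle risk has order $n^{-1/3}(\log n)^{-2/3}$. Now let the two nuisance errors be equal, with product $\delta=n^{-1/3}e^{-\sqrt{\log n}}$. This is smaller than the oracle risk by more than any power of $\log n$. Nevertheless, the minimax risk rises to $n^{-1/3}(\log n)^{-1/2}$.

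The reason is that the hardest instances for an $L_1$ distance consist of many small bumps and a few tall ones. The tall bumps contribute almost nothing to $\psi$, but they make the small ones statistically invisible. A shape constraint forbids the tall bumps, which is why the oracle can beat $\rho_n$. A very small amount of residual confounding puts them back into the observed data.

\subsubsection*{Relation to previous work}

The rate $\rho_n$ goes back to the upper bound of \citet{LNS} for the $L_1$ norm of a signal in white noise. \citet{HJM} proved it sharp over Nikol'skii--Besov classes with finite integrability index, and \citet{JHW} solved the discrete problem. Our lower bound uses the moment matching method of these papers and of \citet{CL}. We need priors with an additional exponential tail bound, and construct them explicitly.

For monotone and multimodal distributions, \citet{DDSVV} estimate the $L_1$ distance by reducing to the discrete case, building on the binning of \citet{Birge}. For bounded monotone densities, binning followed by the optimal discrete estimator gives $(n\log n)^{-1/3}$. For log-concave densities, plugging in the maximum likelihood estimators gives $n^{-2/5}$ \citep{KS}. We improve both rates and prove matching lower bounds. To our knowledge, neither sharp rate was known even in the two-sample problem. \citet{HWD} study doubly robust estimation of a log-concave counterfactual density itself.

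We treat nuisance estimates as black boxes, as in the structure-agnostic framework of \citet{BKW}. They and \citet{JS} showed, for smooth functionals including the average treatment effect, that the minimax risk is the oracle rate plus a second-order nuisance term. We borrow their device of hiding a confounder behind random signs. In our problem the two sources of error interact.

Our estimator uses a Taylor correction with sample splitting, as in \citet{KL}; see also \citet{Robins}. It exploits the classical fact that approximation is more accurate near the end of an interval, which \citet{WY} and \citet{JHW} used for small probabilities. We apply this fact to multiscale coefficients whose signs are fixed by the shape constraint.

\subsubsection*{Overview of contributions}

We make three contributions. First, we prove a lower bound in which a nuisance product as small as $\rho_ne^{-\ell}$ forces an error of order $\rho_n\ell^{-1/(2\beta+1)}$ (Theorem \ref{thm:lower}). Second, we construct estimators that divide the usual smoothing bias by $\ell$, at the cost of multiplying the nuisance term by $e^{O(\ell)}$ (Theorem \ref{thm:upper}). Third, we deduce the minimax rate, the exact condition for attaining the oracle rate, and the optimal trade-off between the two terms of \eqref{eq:dr} (Section \ref{sec:rates}). All proofs are in the Supplementary Materials.

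\section{Preliminaries}

\subsection{Setup and Identification}

We observe $n$ independent copies of $(X,A,Y)\sim\Pb$, with Euclidean covariates $X$, treatment $A\in\{0,1\}$ and outcome $Y\in\R$. Let $\pi_a(x)=\Pb(A=a\mid X=x)$, and let $\nu_a(\cdot\mid x)$ be the density of $Y$ given $X=x$ and $A=a$. We fix $\varepsilon\in(0,1/4]$ and assume:
\begin{itemize}[leftmargin=*]
\item (C1) \emph{Consistency}: $Y=Y^A$.
\item (C2) \emph{Unconfoundedness}: $A$ and $Y^a$ are independent given $X$.
\item (C3) \emph{Positivity}: $\pi_a\ge\varepsilon$.
\end{itemize}
Then $p_a(y)=\E\,\nu_a(y\mid X)$, so \eqref{eq:psi} is identified. We are also given nuisance estimates from separate data, which we regard as fixed functions satisfying:
\begin{itemize}[leftmargin=*]
\item (A1) \emph{Validity}: $\widehat\pi_a\ge\varepsilon$, $\widehat\pi_0+\widehat\pi_1=1$, and each $\widehat\nu_a(\cdot\mid x)$ is a probability density.
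\item (A2) \emph{Accuracy}: $\|\widehat\pi_a-\pi_a\|\le\delta_\pi$ and $\big\|\int|\widehat\nu_a(y\mid X)-\nu_a(y\mid X)|\,dy\big\|\le\delta_\nu$ for $a=0,1$.
\end{itemize}
Here $\|\cdot\|$ is the root mean square. These are the norms in Theorems 4.2 and 4.3 of \citet{KKK}. Throughout, $\delta=\delta_\pi\delta_\nu$.

\subsection{Density Classes and Minimax Risk}

Fix $M>1$ and an integer $m\ge1$. We assume $p_0,p_1\in\cC$, where $\cC$ is one of the following classes, each with its exponent $\beta$.
\begin{itemize}[leftmargin=*]
\item (MM) \emph{Multimodal}, $\beta=1$: densities on $[0,1]$ that are bounded by $M$ and monotone on each piece of an unknown partition into at most $m$ intervals.
\item (LC) \emph{Log-concave}, $\beta=2$: all log-concave densities on $\R$.
\item (H) \emph{H\"older}, $\beta\ge1$: densities on $[0,1]$ whose derivative of order $\lceil\beta\rceil-1$ is H\"older on $[0,1]$ with exponent $\beta+1-\lceil\beta\rceil$ and constant $M$.
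\end{itemize}
Our focus is on (MM) and (LC). We include (H) to show that confounding has the same effect under ordinary smoothness. Define
\[
\cR_n(\delta_\pi,\delta_\nu)=\inf_{\widehat\psi}\ \sup_{(\Pb,\widehat\pi,\widehat\nu)}\|\widehat\psi-\psi\|,
\]
where the supremum is over all triples satisfying the assumptions above. An estimator may use the data, $\widehat\pi$, $\widehat\nu$ and auxiliary randomness. Averaging out that randomness cannot increase its risk. The \emph{oracle risk} $\cR_n^*$ is the minimax risk over $p_0,p_1\in\cC$ given independent samples of size $n$ from $p_0$ and $p_1$.

\textbf{Notation.} We write $\|f\|_{L_1}=\int|f(y)|dy$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\cC$ and $\varepsilon$. All statements hold for $n$ larger than such a constant. For $1\le\ell\le\log n$, put
\begin{equation}\label{eq:scales}
\rho_{n,\ell}=\rho_n\ell^{-\frac1{2\beta+1}},\qquad
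N_\ell=\Big\lceil\Big(\frac{n\log n}{\ell^2}\Big)^{\frac1{2\beta+1}}\Big\rceil,
\qquad\text{so that}\quad
\rho_{n,\ell}\asymp\frac{N_\ell^{-\beta}}{\ell}\asymp\sqrt{\frac{N_\ell}{n\log n}}.
\end{equation}

\section{Lower Bounds}\label{sec:lower}

Our first result shows how little confounding is needed to make $\psi$ harder to estimate.

\begin{theorem}\label{thm:lower}
There is a constant $c_*>0$ such that the following hold whenever $0\le\delta_\pi\le1/4$ and $\rho_n\le\delta_\nu\le1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $1\le\ell\le\log n$, $\delta_\pi\ge\rho_n\log n$ and $\delta\ge\rho_ne^{-\ell}$, then $\cR_n(\delta_\pi,\delta_\nu)\ge c_*\rho_{n,\ell}$.
\item Both $\cR_n(\delta_\pi,\delta_\nu)$ and $\cR_n^*$ are at least $c_*\rho_{n,\log n}$.
\item $\cR_n(\delta_\pi,\delta_\nu)\ge c_*\delta$.
\end{enumerate}
\end{theorem}

Part (iii) is the usual structure-agnostic bound. The main point is part (i), whose conclusion can exceed $\delta$ by a factor exponential in $\ell$. We add $N_\ell$ bumps to the observed density of the treated outcomes, with heights drawn from one of two moment-matched priors. Bumps of height $O(\ell\rho_{n,\ell})$ respect the shape constraint and are placed in $p_1$. The taller ones have total mass $O(\rho_{n,\ell}e^{-\ell})$ and are produced by a confounder.

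\begin{remark}
In these constructions $|\widehat\nu_a(y\mid x)-\nu_a(y\mid x)|$ does not depend on $x$. The theorem therefore also holds for the larger norm $\int\|\widehat\nu_a(y\mid X)-\nu_a(y\mid X)\|dy$, whose kernel-smoothed version appears in Corollary 4.1 of \citet{KKK}. Moreover, \textup{(MM)} is contained in a Nikol'skii class with $\beta=1$ of the kind used in that corollary.
\end{remark}

\section{Proposed Estimator and Risk Bounds}\label{sec:upper}

Fix $1\le\ell\le\log n$, and let $\gamma=1/(8\beta+4)$ and $r=\lceil\beta\rceil$. The estimator has four ingredients.

\subsection{Doubly Robust Pseudo-Observations}

For each unit, draw $\widetilde Y_a\sim\widehat\nu_a(\cdot\mid X)$ for $a=0,1$. Let $T$ be one of $Y,\widetilde Y_0,\widetilde Y_1$, chosen uniformly at random. Set $W_a=3\cdot\one(A=a)/\widehat\pi_a(X)$ if $Y$ was chosen, $W_a=3\{1-\one(A=a)/\widehat\pi_a(X)\}$ if $\widetilde Y_a$ was chosen, and $W_a=0$ otherwise. Then $|W_a|\le3/\varepsilon$, and $\E\{W_ag(T)\}=\int g\bar p_a$ for bounded $g$, where
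\begin{equation}\label{eq:pbar}
\bar p_a-p_a=\E\Big[\Big\{\frac{\pi_a(X)}{\widehat\pi_a(X)}-1\Big\}(\nu_a-\widehat\nu_a)(\cdot\mid X)\Big],
\qquad \|\bar p_a-p_a\|_{L_1}\le\frac\delta\varepsilon .
\end{equation}
The bound follows from Cauchy--Schwarz. The function $\bar p_a$ need not satisfy any shape constraint.

Let $\mu$ be the law of $T$. From the first half of the pseudo-sample, compute the empirical law $\widehat\mu$ of $T$ and the sample means $\widehat P_a(I)$ of $W_a\one(T\in I)$. Intervals form a VC class and the weights are bounded. Hence, for a suitable constant $C$, the event
\[
\mathcal E=\Big\{\sup_I|\widehat\mu(I)-\mu(I)|+\max_a\sup_I\Big|\widehat P_a(I)-\int_I\bar p_a\Big|\le C\sqrt{\log n/n}\Big\}
\]
has probability at least $1-1/n$, where the suprema are over intervals.

\subsection{Linear Bounds on the Smoothing Bias}

For a bounded interval $I$, let $\Pi_I$ be the $L_2(I)$ projection onto polynomials of degree less than $r$. For a family $\cI_0$ of disjoint intervals, let $\cI_j$ be the family obtained by halving each of them $j$ times. The only property of $\cC$ that we use is that the local error of $\Pi_I$ is dominated by a known \emph{affine} functional of the density.

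\begin{lemma}\label{lem:linear}
From the first half of the pseudo-sample, without knowing $\delta$, one can construct a family $\cI_0$ of $N\lesssim N_\ell$ disjoint bounded intervals and affine functionals
\[
B_{a,I}(f)=c_{a,I}+\int_Ig_{a,I}f,\qquad |g_{a,I}|\le5,\qquad a\in\{0,1\},\ I\in\textstyle\bigcup_j\cI_j,
\]
with the following property. On $\mathcal E$ there exist $f_0,f_1$, vanishing outside the intervals of $\cI_0$, such that $\|f_a-p_a\|_{L_1}\lesssim\delta+\sqrt{\log n/n}$ and, for all $a$, $j$ and $I\in\cI_j$,
\begin{equation}\label{eq:linear}
\int_I|f_a-\Pi_If_a|\le B_{a,I}(f_a),\qquad \sum_{I'\in\cI_j}B_{a,I'}(f_a)\lesssim2^{-j}N_\ell^{-\beta}.
\end{equation}
\end{lemma}

Let $J=\lceil\log_2\ell\rceil$. For $y$ in an interval of $\cI_0$, let $I_j\in\cI_j$ be the interval containing $y$. To any pair of integrable functions $(f_0,f_1)$, with difference $\xi=f_1-f_0$, we attach the $2J+1$ coordinates
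\begin{equation}\label{eq:coords}
t_0=\Pi_{I_0}\xi(y),\qquad
t_{j,\pm}=\frac{r^2}{|I_j|}\sum_aB_{a,I_j}(f_a)\pm\frac{\Pi_{I_{j+1}}\xi(y)-\Pi_{I_j}\xi(y)}2,\quad 0\le j<J.
\end{equation}
We say that $t_{j,\pm}$ has level $j$ and that $t_0$ has level $0$. Then $\Pi_{I_J}\xi(y)=t_0+\sum_j(t_{j,+}-t_{j,-})$, and we will see that \eqref{eq:linear} makes every $t_{j,\pm}$ nonnegative.

\subsection{Smoothing the Absolute Value}

The next lemma provides a smooth substitute for the absolute value of this sum. It is especially accurate when the constrained coordinates are small and nonnegative. Its derivatives are controlled everywhere, which matters because confounding can make those coordinates negative.

\begin{lemma}\label{lem:surrogate}
Let $\omega_0,\dots,\omega_d>0$, $R_1,\dots,R_d>0$ and $s_1,\dots,s_d\in\{-1,1\}$, and put $\Gamma=\exp(2\sum_{i\ge1}\omega_iR_i)$. There is a smooth function $F:\R^{d+1}\to\R$ such that:
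\begin{enumerate}[label=\textup{(\alph*)}]
\item $|\partial_{i_1}\cdots\partial_{i_k}F(t)|\le\Gamma\,\omega_{i_2}\cdots\omega_{i_k}$ for all $t\in\R^{d+1}$, all $k\ge1$ and all indices;
\item if $t_1,\dots,t_d\ge0$, then, with a universal constant $C$,
\[
\Big|F(t)-\big|t_0+\textstyle\sum_{i\ge1}s_it_i\big|\Big|\le
\displaystyle\frac C{\omega_0}+C\sum_{i\ge1}\Big\{\sqrt{\frac{t_i}{R_i\omega_i^2}}+\frac1{R_i\omega_i^2}\Big\}.
\]
\end{enumerate}
\end{lemma}

Let $K=\lceil\gamma\log n\rceil$, and put $w(I)=\widehat\mu(I)+2^{-j}/N$ for $I\in\cI_j$. At the point $y$, give each coordinate $i$ of level $j$ the parameters
\begin{equation}\label{eq:tuning}
\omega_i=c_0\,2^{-j/8}|I_j|\sqrt{Kn/w(I_j)},\qquad \omega_iR_i=\gamma\ell\,2^{-j/8}/100\quad(i\ne0),
\end{equation}
where $c_0$ is a small constant. Give $t_{j,\pm}$ the sign $\pm$, and let $F_y$ be the resulting function from Lemma \ref{lem:surrogate}. Since $\sum_{j\ge0}2^{-j/8}<12.5$, we have $\Gamma\le e^{\gamma\ell/2}$.

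\subsection{Higher-Order Correction}

From the second half of the pseudo-sample take disjoint folds $0,1,\dots,K$. Their sizes are independent Poisson variables with means $n_0=n/8$ and $n_1=\dots=n_K=n/(8K)$. If the observations run out, report $0$. Each coordinate in \eqref{eq:coords} has the form $c+\sum_a\int k_af_a$, where $c$ and $k_a$ are known. On fold $q$, estimate it by $c+n_q^{-1}\sum_{\text{fold }q}\sum_aW_ak_a(T)$, and call the resulting vector $\widehat t^{\,(q)}=\widehat t^{\,(q)}(y)$. Define
\begin{equation}\label{eq:est}
\widehat F_y=\sum_{k=0}^K\frac1{k!}\,\nabla^kF_y\big(\widehat t^{\,(0)}\big)\big[\widehat t^{\,(1)}-\widehat t^{\,(0)},\dots,\widehat t^{\,(k)}-\widehat t^{\,(0)}\big].
\end{equation}
Our estimator $\widehat\psi_\ell$ is the integral of $\widehat F_y$ over the intervals of $\cI_0$, truncated to $[0,2]$.

\begin{theorem}\label{thm:upper}
Let $p_0,p_1\in\cC$, and assume \textup{(C1)--(C3)}, \textup{(A1)} and \textup{(A2)}. For every $1\le\ell\le\log n$,
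\[
\|\widehat\psi_\ell-\psi\|\lesssim\rho_{n,\ell}+e^{\gamma\ell}\,\delta_\pi\delta_\nu .
\]
\end{theorem}

The estimator does not depend on $\delta_\pi$ or $\delta_\nu$. No smoothness or boundedness of $\nu_a$ or $\widehat\nu_a$ is required.

\section{Minimax Rates and Double Robustness}\label{sec:rates}

The bounds of the last two sections match.

\begin{theorem}\label{thm:main}
Fix $\kappa>0$, on which constants may also depend. Uniformly over $0\le\delta_\pi\le1/4$ and $\rho_n\le\delta_\nu\le n^{-\kappa}$,
\[
\cR_n(\delta_\pi,\delta_\nu)\asymp\delta+\rho_n\,\ell_n^{-1/(2\beta+1)},\qquad \ell_n=\min\{\log n,\ \log(e+\rho_n/\delta)\},
\]
where $\ell_n=\log n$ if $\delta=0$. The oracle risk satisfies
\[
\cR_n^*\asymp n^{-\beta/(2\beta+1)}(\log n)^{-(\beta+1)/(2\beta+1)}.
\]
\end{theorem}

The restrictions on $\delta_\pi$ and $\delta_\nu$ are used only for the lower bound. The condition $\delta_\nu\ge\rho_n$ is mild, since $\rho_n$ is below the rate for estimating even a marginal density in $\cC$. Table \ref{tab} lists some cases.

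\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Nuisance product $\delta$ & Multimodal & Log-concave\\
\midrule
$\rho_n$ & $(n\log n)^{-1/3}$ & $(n\log n)^{-2/5}$\\
$\rho_n(\log n)^{-10}$ & $(n\log n)^{-1/3}(\log\log n)^{-1/3}$ & $(n\log n)^{-2/5}(\log\log n)^{-1/5}$\\
$\rho_ne^{-\sqrt{\log n}}$ & $n^{-1/3}(\log n)^{-1/2}$ & $n^{-2/5}(\log n)^{-1/2}$\\
at most $\rho_nn^{-c}$, or oracle & $n^{-1/3}(\log n)^{-2/3}$ & $n^{-2/5}(\log n)^{-3/5}$\\
\bottomrule
\end{tabular}
\caption{Exact order of the minimax risk. In the last three rows, $\delta=o(\cR_n^*)$.}\label{tab}
\end{table}

\begin{corollary}\label{cor:oracle}
For sequences $\delta_\pi,\delta_\nu$ as in Theorem \ref{thm:main}, $\cR_n(\delta_\pi,\delta_\nu)=O(\cR_n^*)$ if and only if $\delta=O(n^{-c}\cR_n^*)$ for some $c>0$.
\end{corollary}

We can now say exactly how far a bound of the form \eqref{eq:dr} can be improved.

\begin{corollary}\label{cor:trade}
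Let $t\ge2/c_*$. Suppose that an estimator satisfies
\[
\|\widehat\psi-\psi\|\le\rho_n/t+\Lambda\,\delta_\pi\delta_\nu
\]
for all $\delta_\pi,\delta_\nu$ and all triples obeying our assumptions. Then $t\lesssim(\log n)^{1/(2\beta+1)}$ and
\[
\Lambda\ge t^{-1}\exp\{(c_*t/2)^{2\beta+1}\}.
\]
Conversely, for every $1\le t\le(\log n)^{1/(2\beta+1)}$ there is an estimator with error $\lesssim\rho_n/t+\exp(\gamma t^{2\beta+1})\,\delta_\pi\delta_\nu$.
\end{corollary}

With a constant multiplier on the nuisance product, the first term of \eqref{eq:dr} can thus be lowered to the order of $\rho_n$ and no further. A polylogarithmic multiplier buys only a power of $\log\log n$.

\section{Discussion}

On the classes studied here, the rate conjectured by \citet{KKK} is the limit of doubly robust estimation, although the oracle does better. In a randomized trial the shape constraint can be used in full. In an observational study, the benefit grows only with $\log(\rho_n/\delta)$.

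Three limitations deserve mention. Parts (i) and (iii) of Theorem \ref{thm:lower} use highly oscillatory nuisance functions, so they do not apply when smoothness in $x$ is assumed and exploited. The best choice of $\ell$ requires a bound on $\delta$. Finally, the estimator is designed to establish rates, and we have not tried to make its constants practical. Multivariate log-concave outcomes would require an analogue of Lemma \ref{lem:linear}, which we leave open.

\newpage
\appendix
\section*{\centerline{Supplementary Materials}}

\section{Useful Lemmas}

\begin{lemma}[Moment matching with light tails]\label{lem:priors}
Let $D$ be an odd positive integer, let $u\in\{1,\dots,D\}$, and put $\alpha=1/(270D)$. There are symmetric probability measures $\varpi_0,\varpi_1$ on $[-1,1]$ with equal moments up to order $D$, such that
\[
\int|x|\,d\varpi_0\le\frac\alpha{10},\qquad \varpi_1(|x|=\alpha)\ge0.99,\qquad \int|x|\,d\varpi_1\le2\alpha,
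\]
and $\int_{|x|>9u/D}|x|\,d\varpi_h\le\alpha e^{-u}$ for $h=0,1$.
\end{lemma}

\begin{proof}
For odd $q$, the function $S_q(x)=\sin(q\arcsin x)/(qx)$ is an even polynomial of degree $q-1$. It satisfies $S_q(0)=1$ and $|S_q(x)|\le\min\{1,1/(q|x|)\}$ on $[-1,1]$. Let $q$ be the largest odd integer not exceeding $D/u$, so that $q\ge D/(3u)$. Then $H=S_DS_q^{\,u}$ is even, has degree at most $2D$, and satisfies
\[
H(0)=1,\qquad |H(x)|\le\frac1{D|x|},\qquad |H(x)|\le\frac{e^{-u}}{D|x|}\quad\text{if }9u/D<|x|\le1.
\]
Put $x_j=|\sin(\pi j/(4D))|$ for $-2D<j\le2D$. If $g$ is an even polynomial of degree less than $4D$, then $g(\sin\phi)$ is a linear combination of the functions $e^{2\mathrm ik\phi}$ with $|k|<2D$. Summing geometric series gives $\sum_j(-1)^jg(x_j)=0$.

Take $g(x)=\alpha^2H(x)\{f(x)-f(\alpha)\}/(x^2-\alpha^2)$, where $f$ is an even polynomial of degree at most $D$. Separating the term $j=0$, we obtain
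\begin{equation}\label{eq:annih}
f(\alpha)-f(0)+\sum_{j\ne0}c_j\{f(x_j)-f(\alpha)\}=0,\qquad c_j=\frac{(-1)^j\alpha^2H(x_j)}{x_j^2-\alpha^2}.
\end{equation}
For $j\neq0$ we have $x_j\ge|j|/(2D)$ and $x_j^2-\alpha^2\ge x_j^2/2$, so $|c_j|x_j\le8\alpha^2D/j^2$. This bound improves by the factor $e^{-u}$ when $x_j>9u/D$. Therefore
\[
\sum_{j\ne0}|c_j|x_j\le27\alpha^2D=\frac\alpha{10},\qquad
\sum_{j\ne0}|c_j|\le\frac{2D\alpha}{10}<0.001,\qquad
\sum_{x_j>9u/D}|c_j|x_j\le\frac{\alpha e^{-u}}{10}.
\]
Write $[x]$ for a point mass, and $c_j^\pm$ for the positive and negative parts of $c_j$. The positive measures
\[
[0]+\sum_{j\neq0}c_j^-[x_j]\qquad\text{and}\qquad\Big(1-\sum_{j\neq0}c_j\Big)[\alpha]+\sum_{j\neq0}c_j^+[x_j]
\]
have the same total mass, which lies in $[1,1.001]$. By \eqref{eq:annih}, their even moments agree up to order $D$. Normalizing and symmetrizing them gives $\varpi_0$ and $\varpi_1$.
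\end{proof}

\begin{lemma}\label{lem:mono}
Let $Q$ be a bounded interval, and let $p:Q\to[0,M]$ be monotone on each of at most $m$ intervals partitioning $Q$. Suppose $\widetilde p$ is nonincreasing on $Q$ and $|\int_I(p-\widetilde p)|\le\eta$ for every interval $I\subset Q$. Then there is a nonincreasing $f:Q\to[0,M]$ with $\int_Q|f-p|\le8m^2\eta$.
\end{lemma}

\begin{proof}
Let $P$ and $\widetilde P$ be the primitives vanishing at the left end of $Q$. Let $\bar P$ be the least concave majorant of $P$, and put $f=\bar P'$, so that $0\le f\le M$. Since $\widetilde P+\eta$ is a concave majorant of $P$, we have $0\le\bar P-P\le2\eta$. Also $f=p$ almost everywhere on $\{\bar P=P\}$.

On each component of $\{\bar P>P\}$, the function $\bar P$ is a chord of $P$. No component lies inside a piece where $p$ is nonincreasing, because $P$ is concave there. A piece where $p$ is nondecreasing contains at most one component, because $\bar P-P$ is concave there. Every other component contains a breakpoint. So there are at most $2m$ components. On each one $f$ is constant, so it splits into at most $2m$ intervals on which $f-p$ has one sign. Each such interval contributes at most $2\eta$ to $\int|f-p|$.
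\end{proof}

\begin{lemma}\label{lem:lc}
Let $p$ be a log-concave density with mass at most $2u$ in a bounded interval $Q$, and mass at least $u/2>0$ on each side of $Q$. Then, for a universal constant $C$, the function $p$ is $Cu|Q|^{-2}$-Lipschitz on $Q$, and $p(y)-Cu|Q|^{-3}y^2$ is concave on $Q$.
\end{lemma}

\begin{proof}
The concave function $\phi=\log p$ is finite in a neighborhood of the closure of $Q$. If $y\in Q$ and $\phi'(y)>0$, the tangent line shows that the mass to the left of $y$ is at most $p(y)/\phi'(y)$. With the symmetric argument, this gives $|\phi'|\le2p/u$ almost everywhere on $Q$. Hence $\int_Q|\phi'|\le4$, and $\sup_Qp\le e^4\inf_Qp\le2e^4u/|Q|$. It follows that $|\phi'|\le4e^4/|Q|$. Both claims now follow from $p'=p\phi'$ and the distributional inequality $p''\le p(\phi')^2$.
\end{proof}

\section{Proofs for Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
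\textbf{Step 1: bumps.} Define a density $p^*$ on $[0,1]$ by
\[
p^*(y)=
\begin{cases}
1+\min(1,M-1)(1/2-y)&\text{for (MM)},\\
13/12-(y-1/2)^2&\text{for (LC)},\\
1&\text{for (H)}.
\end{cases}
\]
In each case $1/2\le p^*\le2$. Fix a smooth function $b$ with compact support in $(0,1)$, $\int b=0$ and $\sup|b|=1$. For $\theta\in\R^N$, let $b_\theta(y)=\sum_{i=1}^N\theta_ib(Ny-i+1)$. Then $\|b_\theta\|_{L_1}=\|b\|_{L_1}N^{-1}\sum_i|\theta_i|$. There is a constant $c_1\in(0,1/4]$ such that, for every $N$,
\begin{equation}\label{eq:member}
\max_i|\theta_i|\le c_1N^{-\beta}\quad\Longrightarrow\quad p^*+b_\theta\in\cC.
\end{equation}
Indeed, for small $c_1$ the sum remains decreasing in case (MM), positive and concave on $[0,1]$ in case (LC), and inside the H\"older ball in case (H).

\textbf{Step 2: a hidden confounder.} Take $X$ uniform on $[0,1]$, with any further coordinates constant. Set $\widehat\pi_a=1/2$ and $\widehat\nu_0=\widehat\nu_1=\nu_0=p^*$. Split $[0,1]$ into $n^3$ equal cells. On each cell let $\lambda$ equal an independent random sign on the left half and the opposite sign on the right half. Given functions $v,v'$ on $[0,1]$ that integrate to zero and are bounded by $1/4$, put
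\begin{equation}\label{eq:confound}
\pi_1(x)=\tfrac12+\delta_\pi\lambda(x),\qquad \nu_1(\cdot\mid x)=p^*+v+\lambda(x)v'.
\end{equation}
For every realization of $\lambda$, we have $p_1=p^*+v$, $\psi=\|v\|_{L_1}$ and $\|\widehat\pi_a-\pi_a\|=\delta_\pi$. The error of $\widehat\nu_1$ in (A2) is at most $\|v\|_{L_1}+\|v'\|_{L_1}$.

With probability at least $1-1/n$, the $X_i$ fall in distinct cells, and then the $\lambda(X_i)$ are independent signs. After averaging over $\lambda$, the law of the sample is therefore within total variation $1/n$ of that of a randomized trial in which $X$ is independent of $(A,Y)$, $A$ is a fair coin, and
\begin{equation}\label{eq:trial}
Y\mid A=0\sim p^*,\qquad Y\mid A=1\sim p^*+v+2\delta_\pi v'.
\end{equation}

For (iii), compare $(v,v')=(0,c_1\delta_\nu b)$ with $(v,v')=(2c_1\delta b,0)$. Both satisfy our assumptions, by \eqref{eq:member} with $N=1$. They lead to the same trial \eqref{eq:trial}, while their effects differ by $2c_1\|b\|_{L_1}\delta$. This proves (iii).

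\textbf{Step 3: the two priors.} For (i), let $N=N_\ell$ and $u=\lceil\ell\rceil$, and let $D$ be an odd integer in $[\log n,\log n+2]$. Put $S=c_2D\rho_{n,\ell}$, where $c_2$ is a sufficiently small constant. Under prior $h\in\{0,1\}$, draw the $\theta_i/S$ independently from the measure $\varpi_h$ of Lemma \ref{lem:priors}. Define
\[
\theta_i^{\rm in}=\theta_i\one(|\theta_i|\le9uS/D),\qquad \theta^{\rm out}=\theta-\theta^{\rm in},\qquad
v=b_{\theta^{\rm in}},\qquad v'=\frac{b_{\theta^{\rm out}}}{2\delta_\pi},
\]
and use \eqref{eq:confound}. The treated density in \eqref{eq:trial} is then $p^*+b_\theta$.

We check the assumptions. By \eqref{eq:scales}, $|\theta_i^{\rm in}|\le9c_2u\rho_{n,\ell}\le c_1N^{-\beta}$, so $p_1\in\cC$. Since $\delta_\pi\ge\rho_n\log n$, we have $|v'|\le S/(2\delta_\pi)\le1/4$. Under either prior, Lemma \ref{lem:priors} gives
\[
\E(\|v\|_{L_1}+\|v'\|_{L_1})\le2S\alpha+\frac{S\alpha e^{-u}}{2\delta_\pi}\le c_2\Big(\rho_n+\frac{\rho_ne^{-\ell}}{\delta_\pi}\Big)\le2c_2\delta_\nu .
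\]
By Markov's inequality, (A2) holds with prior probability at least $0.99$.

Let $s=\|b\|_{L_1}S\alpha\asymp\rho_{n,\ell}$. Under prior $0$ we have $\E\psi\le s/10$, so $\psi\le0.5s$ with probability at least $0.8$. Under prior $1$, the fraction of indices with $|\theta_i^{\rm in}|\ne S\alpha$ has mean at most $0.01$, so $\psi\ge0.8s$ with probability at least $0.95$.

\textbf{Step 4: the priors are indistinguishable.} The trial \eqref{eq:trial} can be simulated from $n$ draws from $p^*+b_\theta$, so it suffices to compare the two mixtures of such samples. Each bump integrates to zero. Hence the law of the assignment of observations to the $N$ bump cells does not depend on $\theta$. Given this assignment, the cells are independent under either prior.

Suppose cell $i$ contains $n_i$ observations. Relative to $\theta_i=0$, their likelihood is $\prod_{l\le n_i}\{1+\theta_ig(Y_l)\}$, where $g(y)=b(Ny-i+1)/p^*(y)$. Under the reference law $g$ has mean zero, and $|g|\le2$. Thus the products of the $g(Y_l)$ over distinct subsets are orthogonal. The $k$th moments of $\theta_i$ agree for $k\le D$ and differ by at most $2S^k$ otherwise. By Cauchy--Schwarz, the total variation between the two mixtures in this cell is at most
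\[
\Big\{\sum_{k>D}\binom{n_i}k(2S)^{2k}\Big\}^{1/2}.
\]
We have $\E\binom{n_i}k\le(2n/N)^k/k!$. For small $c_2$, \eqref{eq:scales} gives $8nS^2/N\le e^{-3}D$. Summing over cells and using Jensen's inequality bounds the total variation by
\[
N\Big\{\sum_{k>D}\frac{(e^{-3}D)^k}{k!}\Big\}^{1/2}\le N\Big\{\sum_{k>D}e^{-2k}\Big\}^{1/2}\le Ne^{-D}\le N/n.
\]
Together with Step 2, the two mixture laws of the observed sample are within $(N+2)/n\le0.03$.

\textbf{Step 5: conclusion.} Let $\widehat\psi$ have maximum risk $\cR$, and decide for prior $1$ when $\widehat\psi>0.65s$. By Step 3 and Markov's inequality, the two error probabilities sum to at most $0.27+2\cR/(0.15s)$. By Step 4 they sum to at least $0.97$. Hence $\cR\ge0.05s$, which proves (i).

For (ii), take $\ell=\log n$. Then $9u/D\ge1$ and $\theta^{\rm out}=0$, so we may set $v'=0$, and no lower bound on $\delta_\pi$ is needed. Step 4 was proved for $n$ direct draws from $p^*+b_\theta$, which now equals $p_1$. Since $p_0=p^*$ is fixed, the bound applies to the oracle as well.
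\end{proof}

\section{Proofs for Section \ref{sec:upper}}

By the Legendre expansion, the kernel of $\Pi_I$ is bounded by $r^2/|I|$. Thus, for every polynomial $q$ of degree less than $r$,
\begin{equation}\label{eq:proj}
\sup_I|\Pi_If|\le\frac{r^2}{|I|}\int_I|f|,\qquad \int_I|f-\Pi_If|\le(1+r^2)\int_I|f-q|.
\end{equation}

\subsection{Proof of Lemma \ref{lem:linear}}

\begin{proof}
\textbf{Case (H).} Let $\cI_0$ consist of $N_\ell$ equal cells of $[0,1]$. Take $f_a=p_a$, $g_{a,I}=0$ and $c_{a,I}=C|I|^{\beta+1}$. Taylor's theorem and \eqref{eq:proj} give \eqref{eq:linear}.

For the other two cases, choose $\widetilde p_a$ in a countable $L_1$-dense subset of $\cC$ to minimize $\sup_I|\widehat P_a(I)-\int_I\widetilde p_a|$ up to $1/n$. On $\mathcal E$, the triangle inequality and \eqref{eq:pbar} give
\[
\sup_I\Big|\int_I(\widetilde p_a-p_a)\Big|\le\eta:=C\big(\delta+\sqrt{\log n/n}\big).
\]

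\textbf{Case (MM).} Cut $[0,1]$ at the multiples of $1/N_\ell$ and at the breakpoints of $\widetilde p_0$ and $\widetilde p_1$. This defines $\cI_0$. On each monotone piece of $\widetilde p_a$, apply Lemma \ref{lem:mono} or its mirror image to $p_a$. We get $f_a$ with values in $[0,M]$ and $\|f_a-p_a\|_{L_1}\le8m^3\eta$, monotone on each piece in the same direction as $\widetilde p_a$.

If $f$ is nonincreasing on an interval $I$ with midpoint $z$, left half $I^-$ and right half $I^+$, then \eqref{eq:proj} gives
\[
\int_I|f-\Pi_If|\le2\int_I|f-f(z)|=2\Big(\int_{I^-}f-\int_{I^+}f\Big)\le|I|\operatorname{osc}_If.
\]
Define $B_{a,I}(f)=\pm2(\int_{I^-}f-\int_{I^+}f)$, with the sign determined by the direction of $\widetilde p_a$. The sum in \eqref{eq:linear} is then at most $mM2^{-j}/N_\ell$.

\textbf{Case (LC).} For each $a$, mark the quantiles of $\widetilde p_a$ at the levels $2^{-i}$ and $1-2^{-i}$, $1\le i\le\lceil\log_2n\rceil$. An interval $Q$ between consecutive marks has some $\widetilde p_a$-mass $u_Q=2^{-i}$, and mass at least $u_Q$ on each side. Each value of $u_Q$ occurs twice. Divide $Q$ into $\lceil u_Q^{1/3}N_\ell\rceil$ equal cells. Let $\cI_0$ consist of the bounded intervals between consecutive points in the union of the two resulting grids. Then $N\lesssim N_\ell+\log n\lesssim N_\ell$.

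Set $f_a=p_a$ on the intervals $Q$ of arm $a$ with $u_Q\ge2\eta$, and $f_a=0$ elsewhere. The discarded set consists of at most two intervals of $\widetilde p_a$-mass $O(\eta)$, so $\|f_a-p_a\|_{L_1}\lesssim\eta$. Lemma \ref{lem:lc} applies to $p_a$ on every retained $Q$, and its conclusions are trivial for the zero function. So on every $Q$, with midpoint $z_Q$, the function
\[
G(y)=f_a(y)-Cu_Q|Q|^{-3}(y-z_Q)^2
\]
is concave and satisfies $|G'|\lesssim u_Q|Q|^{-2}$.

For $I\subset Q$, let $\chi_I$ equal $1$ on the middle half of $I$ and $-1$ on the two outer quarters. It is orthogonal to affine functions. If $L$ is the line interpolating $G$ at the two jumps of $\chi_I$, concavity gives
\[
\int_I|G-L|=\int_I\chi_IG\le|I|^2\operatorname{osc}_IG'.
\]
The quadratic $f_a-G$ changes both $\int_I\chi_If$ and $\int_I|f-\Pi_If|$ by $O(u_Q|I|^3/|Q|^3)$. By \eqref{eq:proj}, the first part of \eqref{eq:linear} therefore holds with
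\[
B_{a,I}(f)=5\int_I\chi_If+C'u_Q|I|^3/|Q|^3
\]
for a universal constant $C'$. On cells beyond the extreme marks of arm $a$, take $B_{a,I}=0$.

The cells of $\cI_j$ inside $Q$ have length at most $2^{-j}|Q|u_Q^{-1/3}/N_\ell$. Since $G'$ is monotone, its oscillations over their interiors sum to $O(u_Q|Q|^{-2})$. These cells thus contribute $O(4^{-j}u_Q^{1/3}N_\ell^{-2})$ to the sum in \eqref{eq:linear}. Finally, $\sum_Qu_Q^{1/3}\lesssim1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:surrogate}}

We use two classical facts \citep[Chapters 6 and 11]{Boas}. Suppose $f$ is entire of exponential type at most $\omega$, and $|f|\le B$ on $\R$. Then $|f(z)|\le Be^{\omega|\operatorname{Im}z|}$ on $\mathbb C$, and $|f'|\le\omega B$ on $\R$ (Bernstein's inequality). The square-root substitution below is the standard one for approximation on two half-lines.

\begin{proof}
Let $\zeta$ be the probability density proportional to $\{\sin(z/4)/z\}^4$. It is even and entire, has a finite second moment, and satisfies $|\zeta(z)|\le Ce^{|\operatorname{Im}z|}(1+|\operatorname{Re}z|)^{-4}$. With independent $U_i\sim\zeta$, define
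\[
\tau_i(x)=\sqrt{R_i^2+x^2}-R_i,\qquad
g(x)=\Big|x_0+\sum_{i\ge1}s_i\tau_i(x_i)\Big|,\qquad
G(x)=\E\,g\Big(x_0+\frac{U_0}{\omega_0},\dots,x_d+\frac{U_d}{\omega_d}\Big).
\]
The function $g$ is $1$-Lipschitz in each variable, and even in each of $x_1,\dots,x_d$. Writing $G$ as a convolution shows that it extends to an entire function with the same symmetries. It also shows that $|\partial_iG|\le1$ on $\R^{d+1}$, and that $|\partial_iG(x)|$ is at most a multiple of $\exp(\sum_l\omega_l|\operatorname{Im}x_l|)$ on $\mathbb C^{d+1}$. Applying the two classical facts one variable at a time gives
\begin{equation}\label{eq:growth}
|\partial_iG(x)|\le e^{\sum_l\omega_l|\operatorname{Im}x_l|},\qquad |\partial_i^2G(x)|\le\omega_i\,e^{\sum_l\omega_l|\operatorname{Im}x_l|}.
\end{equation}

Set $F(t)=G(x)$, where $x_0=t_0$ and $x_i=\sqrt{t_i(t_i+2R_i)}$ for $i\ge1$. By evenness, $F$ is entire and is real on $\R^{d+1}$. For $i\ge1$ we have $\partial_iF=\partial_iG\cdot(t_i+R_i)/x_i$ and $|t_i+R_i|\le|x_i|+R_i$. Since $\partial_iG$ vanishes at $x_i=0$, the second bound in \eqref{eq:growth} also bounds $|\partial_iG/x_i|$. Hence, with $R_0=0$, for every $i$ and every complex $t$,
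\[
|\partial_iF(t)|\le(1+\omega_iR_i)\,e^{\sum_l\omega_l|\operatorname{Im}x_l|}.
\]
For real $t$ we have $|\operatorname{Im}x_l|\le R_l$, so $|\partial_iF|\le\Gamma$. For complex $t$ we have $|x_l|\le|t_l|+R_l$. Thus $\partial_iF$ has exponential type at most $\omega_l$ in $t_l$, and by Cauchy's estimates so do its derivatives. Repeated use of Bernstein's inequality proves (a).

If $t_i\ge0$, then $x_i$ is real, $\tau_i(x_i)=t_i$, and $|\tau_i'(x_i)|=|x_i|/(t_i+R_i)\le\sqrt{2t_i/R_i}$. Also $|\tau_i''|\le1/R_i$ on $\R$. Therefore
\[
\E|\tau_i(x_i+U_i/\omega_i)-t_i|\le\sqrt{\frac{2t_i}{R_i}}\,\frac{\E|U_i|}{\omega_i}+\frac{\E U_i^2}{2R_i\omega_i^2}.
\]
Summing over $i\ge1$ and adding $\E|U_0|/\omega_0$ proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
The folds exhaust the data with exponentially small probability, and $\mathcal E$ fails with probability at most $1/n$. Because of the truncation, these events add $O(n^{-1/2})$ to the risk. We may therefore condition on a first half in $\mathcal E$, treat the folds as independent Poisson processes, and ignore the truncation.

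Write $\rho=\rho_{n,\ell}$ and $\eta=\delta+\sqrt{\log n/n}$, and take $f_0,f_1$ from Lemma \ref{lem:linear}. Let $t(y)$ and $\bar t(y)$ be the coordinates \eqref{eq:coords} of $(f_0,f_1)$ and $(\bar p_0,\bar p_1)$. Then $\E\widehat t^{\,(q)}=\bar t$. With $\xi=f_1-f_0$, we have $|\psi-\|\xi\|_{L_1}|\lesssim\eta$ and
\[
\int\widehat F_y\,dy-\|\xi\|_{L_1}
=\underbrace{\int\{F_y(t)-|\xi(y)|\}dy}_{\rm(i)}
+\underbrace{\int\{F_y(\bar t)-F_y(t)\}dy}_{\rm(ii)}
+\underbrace{\int\{\widehat F_y-F_y(\bar t)\}dy}_{\rm(iii)},
\]
where the integrals are over the intervals of $\cI_0$.

We first record two facts. By \eqref{eq:proj}, the kernels $k_a$ of a coordinate of level $j$ are supported on $I_j$ and bounded by $C/|I_j|$. Also, $w$ is additive under halving, and $\sum_{I\in\cI_0}w(I)\le2$. For a coordinate $i$ of level $j$ and $I\in\cI_0$, Cauchy--Schwarz, \eqref{eq:tuning} and \eqref{eq:scales} give
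\begin{equation}\label{eq:invomega}
\int_I\frac{dy}{\omega_i}\lesssim2^{5j/8}\sqrt{\frac{w(I)}{Kn}},\qquad
\int\frac{dy}{\omega_i}\lesssim2^{5j/8}\sqrt{\frac N{Kn}}\lesssim2^{5j/8}\rho .
\end{equation}

\textbf{(i) Approximation.} On $I_{j+1}$ we have $\Pi_{I_{j+1}}\xi-\Pi_{I_j}\xi=\Pi_{I_{j+1}}(\xi-\Pi_{I_j}\xi)$. By \eqref{eq:proj} and \eqref{eq:linear}, this is at most $2r^2|I_j|^{-1}\sum_aB_{a,I_j}(f_a)$ in absolute value. Hence $t_{j,\pm}\ge0$. For a coordinate $i\neq0$ of level $j$, equations \eqref{eq:linear}, \eqref{eq:tuning} and \eqref{eq:invomega} give
\[
\int t_i\,dy\lesssim2^{-j}N_\ell^{-\beta}\asymp2^{-j}\ell\rho,\qquad \int\frac{dy}{R_i\omega_i^2}\lesssim\frac{2^{3j/4}\rho}\ell .
\]
By Lemma \ref{lem:surrogate}(b), Cauchy--Schwarz and $2^J<2\ell$,
\[
\int\big|F_y(t)-|\Pi_{I_J}\xi(y)|\big|\,dy\lesssim\rho+\sum_{j<J}\Big(2^{-j/8}\rho+\frac{2^{3j/4}\rho}\ell\Big)\lesssim\rho .
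\]
Moreover, $\int|\xi(y)-\Pi_{I_J}\xi(y)|dy\lesssim2^{-J}\ell\rho\le\rho$ by \eqref{eq:linear}. So $|{\rm(i)}|\lesssim\rho$.

\textbf{(ii) Nuisance bias.} The kernel bounds and \eqref{eq:pbar} give $\int|\bar t_i-t_i|dy\lesssim\sum_a\|\bar p_a-f_a\|_{L_1}\lesssim\eta$ for each $i$. By Lemma \ref{lem:surrogate}(a) with $k=1$,
\[
|{\rm(ii)}|\lesssim\Gamma(2J+1)\eta\lesssim e^{\gamma\ell}\eta .
\]

\textbf{(iii) Sampling error.} Fix $y$. Put $|h|_\omega=\sum_i\omega_i|h_i|$, $\Omega(y)=\sum_i1/\omega_i$ and $E_q=|\widehat t^{\,(q)}-\bar t|_\omega$. Lemma \ref{lem:surrogate}(a) gives, at every point,
\begin{equation}\label{eq:multi}
|\nabla^kF_y[h_1,\dots,h_k]|\le\Gamma\,\Omega(y)\prod_{l=1}^k|h_l|_\omega,\qquad k\ge1.
\end{equation}
For $j\le J$ we have $2^{-j}/N\ge n^{-2/5}$, so on $\mathcal E$ we have $\mu(I_j)\le w(I_j)$. For a coordinate of level $j$, the error $\widehat t_i^{\,(q)}-\bar t_i$ is a centered compound Poisson variable. Its jumps are at most $C/(n_q|I_j|)$, and its variance is at most $Cw(I_j)/(n_q|I_j|^2)$. Bernstein's tail bound shows that, for $v\ge2$, its $L_v$ norm is at most
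\[
\frac C{|I_j|}\Big\{\sqrt{\frac{v\,w(I_j)}{n_q}}+\frac v{n_q}\Big\}.
\]
Take $v=2K+2$ for $q=0$, and $v=2$ for $q\ge1$. Since $nw(I_j)\ge K$, the bound is $O(|I_j|^{-1}\sqrt{Kw(I_j)/n})$ in both cases. Multiplying by $\omega_i$ gives $O(c_02^{-j/8}K)$. We fix $c_0$ so small that
\begin{equation}\label{eq:moments}
(\E E_0^{2K+2})^{1/(2K+2)}\le K/10,\qquad \|E_q\|\le K/10\quad(q\ge1).
\end{equation}

Given fold $0$, the mean of \eqref{eq:est} is the Taylor polynomial of $F_y$ of order $K$ about $\widehat t^{\,(0)}$, evaluated at $\bar t$. By \eqref{eq:multi} and \eqref{eq:moments},
\[
|\E\widehat F_y-F_y(\bar t)|\le\Gamma\,\Omega(y)\frac{(K/10)^{K+1}}{(K+1)!}\le\Gamma\,\Omega(y)e^{-K}.
\]
We have $\int\Omega\lesssim\ell\rho$ by \eqref{eq:invomega}, and $\Gamma\le n^{\gamma/2}$. So the mean of (iii) is $O(n^{-\gamma/2}\ell\rho)=O(\rho)$.

For $1\le k\le K$, conditioning on fold $0$ gives
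\[
\Big\|\prod_{q=1}^k(E_q+E_0)\Big\|\le\|(K/10+E_0)^k\|\le(K/5)^k.
\]
Using \eqref{eq:multi} for these terms of \eqref{eq:est}, and also for $F_y(\widehat t^{\,(0)})-F_y(\bar t)$, we get
\[
\|\widehat F_y-F_y(\bar t)\|\le2\Gamma\,\Omega(y)e^{K/5}.
\]
For $y\in I\in\cI_0$, the variable $\widehat F_y$ depends only on pseudo-observations with $T\in I$. Its integrals over distinct intervals of $\cI_0$ are therefore independent. By Minkowski's inequality and \eqref{eq:invomega}, the variance of (iii) is at most
\[
4\Gamma^2e^{2K/5}\sum_{I\in\cI_0}\Big(\int_I\Omega\Big)^2\lesssim\frac{n^{7\gamma/5}\ell^2}{Kn}\lesssim n^{2\gamma-1}.
\]

Collecting the terms,
\[
\|\widehat\psi_\ell-\psi\|\lesssim\rho+e^{\gamma\ell}\delta+n^{\gamma-1/2}\sqrt{\log n}.
\]
The last term is $O(\rho)$, because $\beta/(2\beta+1)=1/2-2\gamma$.
\end{proof}

\section{Proofs for Section \ref{sec:rates}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
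For the upper bound, use Theorem \ref{thm:upper} with $\ell=\ell_n$. If $\delta\ge\rho_n$, then $\ell_n$ is bounded and $e^{\gamma\ell_n}\delta\lesssim\delta$. Otherwise $\delta\le(e+1)\rho_ne^{-\ell_n}$, so
\[
e^{\gamma\ell_n}\delta\lesssim\rho_ne^{-(1-\gamma)\ell_n}\lesssim\rho_{n,\ell_n}.
\]

For the lower bound, Theorem \ref{thm:lower}(iii) supplies the term $\delta$. If $\ell_n<\log n$ and $\delta_\pi\ge\rho_n\log n$, then $\delta\ge\rho_ne^{-\ell_n}$, and part (i) supplies the other term. If $\delta_\pi<\rho_n\log n$, then $\delta\le\rho_nn^{-\kappa}\log n$. So in all remaining cases $\ell_n\asymp\log n$, and part (ii) applies.

The oracle can simulate a trial with $\pi_a=\widehat\pi_a=1/2$ and an arbitrary $\widehat\nu_a$, for which $\delta=0$. Theorem \ref{thm:upper} with $\ell=\log n$ and Theorem \ref{thm:lower}(ii) give $\cR_n^*\asymp\rho_{n,\log n}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
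By Theorem \ref{thm:main}, $\cR_n=O(\cR_n^*)$ requires $\ell_n\gtrsim\log n$, that is, $\delta=O(\rho_nn^{-c})$ for some $c>0$. The same theorem shows that this condition is sufficient. Finally, $\rho_n/\cR_n^*$ is of the order of a power of $\log n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trade}]
Theorem \ref{thm:lower}(ii) with $\delta_\pi=0$ and $\delta_\nu=1$ gives $(c_*t)^{2\beta+1}\le\log n$. Hence $\ell=(c_*t/2)^{2\beta+1}$ lies in $[1,\frac18\log n]$. Take $\delta_\pi=\delta_\nu=(\rho_ne^{-\ell})^{1/2}$. This is at least $\rho_n\log n$, because $\rho_n\le n^{-1/3}$. Theorem \ref{thm:lower}(i) then gives
\[
\rho_n/t+\Lambda\rho_ne^{-\ell}\ge c_*\rho_{n,\ell}=2\rho_n/t,
\]
so $\Lambda\ge e^\ell/t$. The converse is Theorem \ref{thm:upper} with $\ell=t^{2\beta+1}$.
\end{proof}

\end{document}
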